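# The Shape of Optimal Value Functions in Large Random Robust MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal robust value function is the top vertex of the robust value space. We determine where this vertex lies in a large sparse random Robust MDP (RMDP), however long the horizon. The model allows arbitrary $s$-rectangular uncertainty about the probabilities of randomly chosen successors. It contains Garnet MDPs with uniform rewards, random turn-based stochastic games and random mean-payoff games.

As the number of states and the horizon grow, at any relative speed, the normalized value converges to a constant. The histogram of the centered values converges to the unique travelling wave of a distributional Bellman equation. Moreover, the solution is local. A lookahead whose depth depends on neither the number of states nor the discount factor recovers the optimal policy at almost all states, and is nearly optimal in the long run from every state.

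## 1 Introduction

The value space of a Markov Decision Process (MDP) is a possibly non-convex polytope (Dadashi et al., 2019), and planning is the search for its top vertex. Wang et al. (2022) extended this picture to RMDPs by writing each robust value function as an intersection of hypersurfaces, one for each state. They observed that randomly generated instances look much more benign than hand-built ones. They asked how the geometry changes with the number of states, and whether its typical form permits efficient algorithms.

We study these questions for the top vertex of a sparse random RMDP with $S$ states. For a fixed discount factor $\gamma$ the answer is easy: the value of a state depends essentially on a bounded neighborhood, which is a random tree. This argument stops working when the horizon $1/(1-\gamma)$ reaches the order of $\log S$. Both players can then travel across the graph and look for rare cycles. The obstacle is real. For deterministic one-player problems, short cycles prevent the long-run value from concentrating (Mathieu & Wilson, 2013).

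In this work, we show that two actions and two successors per action remove the obstacle, for every choice of local uncertainty sets. For large $S$ and all $\gamma$ close to $1$,

$$V_\gamma(s)=\frac{g+o(1)}{1-\gamma}+h(s).$$

Here $g$ is deterministic, the histogram of $h$ converges, and $\max_s|h(s)|=o(\log S)$. At almost all states, $h(s)$ is determined to any fixed accuracy by a bounded neighborhood of $s$ (Theorem 4.5). In particular, the value of a sparse random mean-payoff game converges to a constant (Corollary 4.6).

The state-wise decomposition is our starting point, because in a random RMDP the hypersurfaces are independent. A weak robust Line Theorem turns this independence into an approximate equation for the histogram of values, with an error that does not depend on $\gamma$. Most of the work is to prove that this equation is rigid.

Proofs are collected in the Appendix.

## 2 Preliminaries

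*Notations.* For $v\in\mathbb R^S$, we write $\operatorname{avg}(v)$ for the mean of its entries and $\mu_v$ for their empirical law. We set $v^\circ=v-\operatorname{avg}(v)\mathbf 1$ and $\operatorname{sp}(v)=\max v-\min v$. Laws are identified with their distribution functions, and $W_p$ is the Wasserstein distance. The class $\mathcal E$ consists of the laws on $\mathbb R$ with $\mathbb E e^{\lambda|X|}<\infty$ for all $\lambda$.

### 2.1 Robust Markov Decision Processes

An $s$-rectangular RMDP has $S$ states, $A$ actions, rewards $r_{s,a}$ and a compact uncertainty set $\mathcal P=\times_s\mathcal P_s$. The robust value of a stationary policy is $V^\pi_\gamma(s)=\min_{P\in\mathcal P}V_\gamma^{\pi,P}(s)$. The optimal robust value $V_\gamma$ is the unique solution of

$$v(s)=\max_{\pi_s\in\Delta_A}\ \min_{P_s\in\mathcal P_s}\ \sum_a\pi_{s,a}\big(r_{s,a}+\gamma\langle P_{s,a},v\rangle\big).$$

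A stationary policy is optimal from all states exactly when it attains every maximum (Wiesemann et al., 2013).

### 2.2 Random RMDPs

Fix integers $A,b\ge2$. Each action has $b$ successor *slots*, so a state has $K=Ab$ slots. A *local model* consists of two independent objects:

- a reward vector $r$, uniform on $[0,1]^A$;
- a random non-empty compact set $\mathcal U\subseteq(\Delta_b)^A$, together with a point $\bar p\in\mathbf{conv}(\mathcal U)$ whose entries are almost surely positive.

The law of $(\mathcal U,\bar p)$ is arbitrary and does not depend on $S$. Positivity only says that every slot can be used.

Each state $s$ draws its own local model and $K$ uniform states $J_s=(J_{s,a,j})$, all independently. When the adversary picks $p\in\mathcal U_s$, action $a$ leads to $J_{s,a,j}$ with probability $p_{a,j}$. Three examples show the range of the model.

- $\mathcal U=\{\bar p\}$ gives a Garnet MDP (Archibald et al., 1995). A norm or divergence ball around $\bar p$ gives its robust version.
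- A product of finite sets gives a random turn-based stochastic game.
- $\mathcal U=(\Delta_b)^A$ gives a deterministic game in which the adversary chooses the successor.

Define the random function

$$\varphi(x)=\max_{\pi\in\Delta_A}\min_{p\in\mathcal U}\sum_a\pi_a\big(r_a+\langle p_a,x_a\rangle\big),\qquad x\in\mathbb R^{A\times b}.$$

The Bellman equation becomes $V_\gamma(s)=\varphi_s(\gamma V_\gamma(J_s))$, and $0\le V_\gamma\le1/(1-\gamma)$. The function $\varphi$ is non-decreasing and commutes with adding constants, so it is $1$-Lipschitz in the sup norm. Also

$$\max_a\big(r_a+\min_jx_{a,j}\big)\le\varphi(x)\le\max_a\big(r_a+\langle\bar p_a,x_a\rangle\big).\tag{1}$$

Adding $t$ to all rewards adds $t$ to $\varphi(x)$. By Fubini's theorem, $\varphi(x)$ therefore has no atoms.

### 2.3 Value Histograms and Waves

Let $\mathcal T_\gamma\mu$ be the law of $\varphi(\gamma\mathbf X)$, where $\mathbf X$ has $K$ independent entries of law $\mu$ and is independent of $\varphi$. For a law $\nu$ on $\mathbb R^2$, let $\mathcal T_{\gamma,\beta}\nu$ be the law of $(\varphi(\gamma\mathbf X),\varphi(\beta\mathbf X'))$. Here the pairs $(X_i,X_i')$ are independent with law $\nu$, and both coordinates use the same $\varphi$. We write $\mathcal T=\mathcal T_1$.

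A *wave* with *speed* $g$ is a law $F\in\mathcal E$ with $\mathcal TF(t+g)=F(t)$ for all $t$. Equivalently,

$$\varphi(\mathbf X)\overset d=X+g.$$

Let $\mu$ be a law on $[0,1/(1-\gamma)]$. The *defect* of $(\mu,\gamma)$ is $\sup_t|\mu(t)-\mathcal T_\gamma\mu(t)|$. The pair is *$C$-balanced* if $\mu(I)\le C\,(\mathcal T_\gamma\mu)(I)$ for every open half-line $I$.

## 3 The Line Theorem Revisited

In an MDP, the hyperplanes of all states but one meet in a line. In an RMDP, the hypersurfaces meet in a curve for which a closed form is hard to find (Wang et al., 2022, Section 5.3). We only need to know how this curve crosses the last hypersurface. Lipschitz constants below refer to the sup norm, and $\gamma<1$.

**Lemma 3.1.** *Let $T_j:\mathbb R^S\to\mathbb R$, $j\ne s$, be $\gamma$-Lipschitz. The solutions of $v_j=T_j(v)$, $j\neq s$, form a curve $\ell(t)$, $t\in\mathbb R$, with $\ell_s(t)=t$. For every $\gamma$-Lipschitz $f$, the map $t\mapsto t-f(\ell(t))$ is an increasing bijection of $\mathbb R$.*

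The curve thus orders the possible hypersurfaces of state $s$, and a random hypersurface has a uniform rank in this order. The ranks at different states are independent.

**Lemma 3.2.** *Let $T_1,\dots,T_S$ be independent random $\gamma$-Lipschitz functions such that no $T_s(v)$ has an atom. Let $V$ solve $V_s=T_s(V)$ for all $s$, and put $F_s(t;v)=\Pr[T_s(v)\le t]$. Then the variables $U_s=F_s(V_s;V)$ are independent and uniform on $[0,1]$.*

These two lemmas are tools with known antecedents. The first is the absorbing-state device of Agarwal et al. (2020). The second is a continuous analogue of the bijectivity of the refined index in unique sink orientations of grids (Gärtner et al., 2008).

In a random RMDP, $\varphi_s(\gamma v(J_s))$ has law $\mathcal T_\gamma\mu_v$ at every state. This gives an equation for the histogram.

**Lemma 3.3.** *For all $S$, $\gamma<1$, $C\ge1$ and $\eta>0$, the pair $(\mu_{V_\gamma},\gamma)$ is $C$-balanced and has defect at most $\eta$, with probability at least $1-2/C-2e^{-2S\eta^2}$.*

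To compare a long horizon with a short one, we need a joint version.

**Lemma 3.4.** *Fix $\beta<1$ and $\eta>0$, and let $\nu$ be the empirical law of the pairs $(V_\gamma(s),V_\beta(s))$. With probability tending to $1$ as $S\to\infty$, uniformly in $\gamma<1$,*

$$\mathcal T_{\gamma,\beta}\nu(t,t'-\eta)-\eta\le\nu(t,t')\le\mathcal T_{\gamma,\beta}\nu(t,t'+\eta)+\eta\quad\text{for all }t,t'.\tag{2}$$

## 4 Value Geometry of Large Random RMDPs

### 4.1 The Values Stay Together

The values could in principle spread over an interval of length $1/(1-\gamma)$. We first control the extremes. A state can lie far above or below the rest only if two of its successors do, or if one successor lies much further out.

**Lemma 4.1.** *For all $C\ge1$ and $\lambda>0$ there are $\delta\in(0,1/4]$ and $M<\infty$ with the following property. If $(\mu,\gamma)$ is $C$-balanced and $X\sim\mu$, then*

$$\Pr[X>t]\le\delta\ \Rightarrow\ \mathbb Ee^{\lambda(X-t)_+}\le M,\qquad \Pr[X<t]\le\delta\ \Rightarrow\ \mathbb Ee^{\lambda(t-X)_+}\le M.$$

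Next we exclude a split in the middle of the histogram. Rescaling shows that a split could occur only in the deterministic game. In that game, the upper group of states would earn less than $1/2$ per step and the lower group more than $1/2$, which is impossible.

**Lemma 4.2.** *Let $(\mu_k,\gamma_k)$ be $C$-balanced pairs whose defects tend to $0$, and let $X_k\sim\mu_k$. Then $\sup_k\mathbb Ee^{\lambda|X_k-\mathbb EX_k|}<\infty$ for every $\lambda>0$.*

### 4.2 The Limiting Wave

As $\gamma\to1$, the contraction factor of the Bellman operator tends to $1$. A comparison principle takes the place of contraction.

**Lemma 4.3.** *Let $F$ be a wave with speed $g$. Then $0<g<1$. If $G\in\mathcal E$ is continuous and $\mathcal TG(t+g)\le G(t)$ for all $t$, then $G$ is a translate of $F$.*

**Theorem 4.4.**

1. *There is exactly one wave $F$ of mean zero. Denote its speed by $g$.*
2. *In Lemma 4.2, suppose also that $\gamma_k\to1$. Then $(1-\gamma_k)\mathbb EX_k\to g$, and the law of $X_k-\mathbb EX_k$ tends to $F$ in $W_1$.*
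3. *Suppose $X$ and $X'$ both have law $F$, and $(\varphi(\mathbf X),\varphi(\mathbf X'))\overset d=(X+g,X'+g)$. Then $X=X'$ almost surely.*

### 4.3 The Top Vertex and Local Planning

Let $H\ge2$ be an integer and $\beta=1-1/H$. The *$H$-planner* runs $H^2$ steps of robust value iteration with discount $\beta$, starting from zero. It returns the result $\hat V$ and a policy $\hat\pi$ that is greedy for $\hat V$ at discount $\beta$. Its decision at a state uses only the states within distance $H^2$, and it never uses $\gamma$.

Combining the preceding results gives our main theorem.

**Theorem 4.5.** *For every $\varepsilon>0$ and every sufficiently large $H$, there is $S_0$ such that the following holds. For each $S\ge S_0$ and each $\gamma\in[1-1/H,1)$, with probability at least $1-\varepsilon$:*

**(a) Location.** *$|(1-\gamma)\operatorname{avg}(V_\gamma)-g|\le\varepsilon$ and $\operatorname{sp}(V_\gamma)\le\varepsilon\log S$.*

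**(b) Shape.** *$W_1(\mu_{V_\gamma^\circ},F)\le\varepsilon$.*

**(c) Locality of values.** *$\operatorname{avg}|V_\gamma^\circ-\hat V^\circ|\le\varepsilon$.*

**(d) Locality of policies.** *Every stationary policy $\pi$ that is optimal from all states at discount $\gamma$ satisfies $\frac1S\sum_s\|\pi_s-\hat\pi_s\|_1\le\varepsilon$.*

**(e) Long-run performance.** *If $1-\gamma\le1/\log^2S$, then at every state $s$,*

$$g-\varepsilon\le(1-\gamma)V^{\hat\pi}_\gamma(s)\le(1-\gamma)V_\gamma(s)\le g+\varepsilon.$$

There is no upper limit on the horizon, so the theorem reaches the undiscounted problem. If $\mathbf{conv}(\mathcal U)$ is a polytope, then $V_\gamma$ is the value of a finite zero-sum stochastic game. The mean-payoff value $\lim_{\gamma\to1}(1-\gamma)V_\gamma(s)$ then exists (Bewley & Kohlberg, 1976).

**Corollary 4.6.** *Suppose $\mathbf{conv}(\mathcal U)$ is almost surely a polytope. As $S\to\infty$, the mean-payoff value converges in probability to $g$, uniformly over the initial state.*

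## 5 Discussion

### 5.1 Why Branching Is Needed

Neither of the assumptions $A\ge2$ and $b\ge2$ can be dropped.

**Proposition 5.1.** *If $b=1$, or if $A=1$ and $\mathcal U=\Delta_b$, the conclusion of Corollary 4.6 fails for every constant $g$.*

Sampling the successors of each action without replacement makes no difference. That variant is our model conditioned on an event whose probability tends to $e^{-Ab(b-1)/2}>0$.

### 5.2 Consequences for Algorithms

In the worst case, local planning takes time exponential in the horizon (Kearns et al., 2002). Optimal policies can also keep changing until $\gamma$ is exponentially close to $1$ (Allamigeon et al., 2026). On a random instance, Theorem 4.5 bounds the number of states inspected per decision in terms of the accuracy and the local model alone.

### 5.3 Limitations

The proof uses compactness and gives no explicit bound on $H$ in terms of $\varepsilon$. The rewards are independent and uniform, and the adversary is confined to the listed successors. Finally, we describe the top vertex of the value space. We do not settle the question of Wang et al. about the convexity of the whole space.

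## 6 Related Works

Limit values for random games are known on trees (Devroye & Kamoun, 1996) and on classes of infinite acyclic graphs (Attia et al., 2025). Play never returns to a state in those models. For finite random graphs, the closest limit theorem we know is that of Mathieu & Wilson (2013), for one player on a complete graph. Loff & Skomra (2024) solve deterministic games with random weights exactly in polynomial time. Their guarantee covers more graphs than ours, but it uses a polynomial horizon and does not identify the value. We know of no earlier counterpart of Theorem 4.5, even for ordinary Garnet MDPs.

Recursive distributional equations, and the link between locality and bivariate uniqueness, are developed by Aldous & Bandyopadhyay (2005). The proof of Lemma 4.3 adapts the sliding method (Berestycki & Nirenberg, 1991). The comparison of two front speeds in Lemma 4.2 follows the spirit of Fife & McLeod (1977).

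## 7 Conclusion and Future Work

In a large sparse random RMDP, the optimal value function has a deterministic location and shape and can be approximated locally, however long the horizon. Several questions remain. One is the true dependence of $H$ on $\varepsilon$. Another is the size of the fluctuations around $g$. A third concerns random numbers of actions and successors, where the polynomial $f$ in the proof of Lemma 4.2 need no longer have a unique interior fixed point.

## References

- Agarwal, A., Kakade, S., Yang, L. Model-based reinforcement learning with a generative model is minimax optimal. *COLT*, 2020.
- Aldous, D., Bandyopadhyay, A. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.*, 2005.
- Allamigeon, X., Gaubert, S., Grand-Clément, J., Katz, R. Sharper bounds on the thresholds for sensitive and Blackwell optimality. arXiv:2610.10295, 2026.
- Archibald, T., McKinnon, K., Thomas, L. On the generation of Markov decision processes. *J. Oper. Res. Soc.*, 1995.
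- Attia, L., Lichev, L., Mitsche, D., Saona, R., Ziliotto, B. Random zero-sum dynamic games on infinite directed graphs. *Dyn. Games Appl.*, 2025.
- Berestycki, H., Nirenberg, L. On the method of moving planes and the sliding method. *Bol. Soc. Brasil. Mat.*, 1991.
- Bewley, T., Kohlberg, E. The asymptotic theory of stochastic games. *Math. Oper. Res.*, 1976.
- Dadashi, R., Taïga, A. A., Le Roux, N., Schuurmans, D., Bellemare, M. The value function polytope in reinforcement learning. *ICML*, 2019.
- Daniels, H. The statistical theory of the strength of bundles of threads I. *Proc. Roy. Soc. A*, 1945.
- Devroye, L., Kamoun, O. Random minimax game trees. In *Random Discrete Structures*, 1996.
- Fife, P., McLeod, J. The approach of solutions of nonlinear diffusion equations to travelling front solutions. *Arch. Ration. Mech. Anal.*, 1977.
- Gärtner, B., Morris, W., Rüst, L. Unique sink orientations of grids. *Algorithmica*, 2008.
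- Kearns, M., Mansour, Y., Ng, A. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Mach. Learn.*, 2002.
- Loff, B., Skomra, M. Smoothed analysis of deterministic discounted and mean-payoff games. arXiv:2402.03975, 2024.
- Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- Mathieu, C., Wilson, D. The min mean-weight cycle in a random network. *Combin. Probab. Comput.*, 2013.
- Wang, K., Kumar, N., Zhou, K., Hooi, B., Feng, J., Mannor, S. The geometry of robust value functions. *ICML*, 2022.
- Wiesemann, W., Kuhn, D., Rustem, B. Robust Markov decision processes. *Math. Oper. Res.*, 2013.

## Appendix: Proofs

We use two classical facts about the empirical distribution function $E_N$ of $N$ independent uniform variables. They are due to Massart (1990) and Daniels (1945), respectively:

$$\Pr\Big[\sup_{0\le x\le1}|E_N(x)-x|>\eta\Big]\le2e^{-2N\eta^2},\qquad\Pr\Big[\sup_{0<x\le1}\frac{E_N(x)}x>C\Big]\le\frac1C.\tag{3}$$

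### Proof of Lemma 3.1

For fixed $v_s=t$, the remaining equations define a contraction of $\mathbb R^{S-1}$, so $\ell(t)$ exists and is unique. The number $d=\max_{j\ne s}|\ell_j(t)-\ell_j(t')|$ satisfies $d\le\gamma\max(d,|t-t'|)$. Hence $\ell$ is $1$-Lipschitz and $f\circ\ell$ is $\gamma$-Lipschitz, which gives the claim. ∎

### Proof of Lemma 3.2

First suppose that only $T_s$ is random. By Lemma 3.1, $V=\ell(V_s)$, and $V_s\le t$ holds exactly when $T_s(\ell(t))\le t$. The same equivalence holds with equalities. So $V_s$ has the continuous distribution function $G(t)=F_s(t;\ell(t))$, and $U_s=G(V_s)$ is uniform.

For $u\in(0,1)$, let $q_s^u(v)=\min\{t:F_s(t;v)\ge u\}$. This function is $\gamma$-Lipschitz because $T_s$ is. We have $q^u_s(\ell(t))\le t$ exactly when $G(t)\ge u$. Replacing $T_s$ by $q_s^u$ therefore gives the fixed point $\ell(G^{-1}(u))$. Since $G^{-1}(G(V_s))=V_s$ almost surely, replacing $T_s$ by $q_s^{U_s}$ leaves $V$ unchanged.

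For the general case, we prove two statements by induction on $s$:

- $U_1,\dots,U_{s-1},T_s,\dots,T_S$ are independent, and $U_1,\dots,U_{s-1}$ are uniform;
- almost surely, $V$ is the fixed point of $(q_1^{U_1},\dots,q_{s-1}^{U_{s-1}},T_s,\dots,T_S)$.

Both hold for $s=1$. Given them for $s$, condition on all the listed variables except $T_s$. The special case shows that $U_s$ is conditionally uniform and that $T_s$ may be replaced by $q_s^{U_s}$. This gives both statements for $s+1$. ∎

### Proof of Lemma 3.3

Apply Lemma 3.2 to $T_s(v)=\varphi_s(\gamma v(J_s))$. With $G=\mathcal T_\gamma\mu_{V_\gamma}$, which is continuous, the variables $U_s=G(V_\gamma(s))$ are independent and uniform. For every $t$,

$$\{s:U_s<G(t)\}\subseteq\{s:V_\gamma(s)\le t\}\subseteq\{s:U_s\le G(t)\}.$$

The first bound in (3) controls the defect. The second, applied to the $U_s$ and to the $1-U_s$, gives $C$-balance. ∎

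### Proof of Lemma 3.4

**Finite labels.** Choose $\kappa>0$ and an integer $N$ such that $\kappa+(\beta^{N-1}+\kappa)/(1-\beta)\le\eta/2$. Put

$$w^0=0,\qquad w^{i+1}(s)=\kappa\big\lfloor\varphi_s(\beta w^i(J_s))/\kappa\big\rfloor.$$

Then $\|w^i-V_\beta\|_\infty\le(\beta^i+\kappa)/(1-\beta)$. Give state $s$ the label $\sigma_s=(w^1(s),\dots,w^N(s))$. It lies in a finite set $\Sigma$ that depends on neither $S$ nor $\gamma$.

The recursion has the form $\sigma_s=\Lambda(\varphi_s,\sigma(J_s))$ for a fixed map $\Lambda$. This system is triangular in $i$, so it has exactly one solution. Hence, for each fixed $z\in\Sigma^S$,

$$\{\sigma=z\}=\bigcap_s\{\Lambda(\varphi_s,z(J_s))=z_s\}.\tag{4}$$

The events on the right are independent.

**Frequencies of labels.** Let $(\varphi,J)$ be a fresh copy of the data of a state. The law $\rho_\tau$ of $\Lambda(\varphi,z(J))$ depends only on the empirical law $\tau$ of $z$. By (4), the probability that $\sigma$ has empirical law $\tau$ equals the probability that $S$ independent draws from $\rho_\tau$ do. There are at most $(S+1)^{|\Sigma|}$ choices of $\tau$. By Hoeffding's inequality and a union bound, the empirical law $\tau$ of $\sigma$ satisfies $\|\tau-\rho_\tau\|_\infty\le S^{-1/3}$ with probability $1-o(1)$.

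**Values given the labels.** Condition on $\sigma$. By (4), the data of different states remain independent, and each $\varphi_s(\gamma v(J_s))$ still has no atoms. If $\sigma_s=\alpha$, its distribution function is

$$G_\alpha(t;v)=\Pr\big[\varphi(\gamma v(J))\le t,\ \Lambda(\varphi,\sigma(J))=\alpha\big]\big/\rho_\tau(\alpha).$$

Apply Lemma 3.2, and then (3) within each label class. Outside an event of probability $2|\Sigma|e^{-2S^{1/3}}$, for all occurring $\alpha$ and all $t$,

$$\Big|\tfrac1S\#\{s:\sigma_s=\alpha,\ V_\gamma(s)\le t\}-\tau(\alpha)G_\alpha(t;V_\gamma)\Big|\le S^{-1/3}.$$

Replace $\tau(\alpha)$ by $\rho_\tau(\alpha)$ and sum over the labels whose last entry is at most a given number. Let $\Lambda_N$ denote the last entry of $\Lambda$. The empirical distribution function of $(V_\gamma,w^N)$ is then within $2|\Sigma|S^{-1/3}$ of the distribution function of

$$\big(\varphi(\gamma V_\gamma(J)),\ \Lambda_N(\varphi,\sigma(J))\big).$$

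Finally, $w^N$ is within $\eta/2$ of $V_\beta$, and $\Lambda_N(\varphi,\sigma(J))$ is within $\eta/2$ of $\varphi(\beta V_\beta(J))$. This gives (2) for large $S$. None of the probability bounds involves $\gamma$. ∎

### Proof of Lemma 4.1

For the upper tail put $Y=(X-t)_+$, and for the lower tail put $Y=(t-X)_+$. In both cases $\Pr[Y>0]\le\delta$. Since $X-1\le\gamma X\le X$, inequality (1) gives, respectively,

$$\varphi(\gamma\mathbf X)-t\le1+\max_a\langle\bar p_a,\mathbf Y_a\rangle,\qquad t-\varphi(\gamma\mathbf X)\le1+\max_{j,j'}\tfrac12(Y_{1,j}+Y_{2,j'}).$$

Each right side has the form $1+\max_iZ_i$, with at most $N=\max(A,b^2)$ terms. Each $Z_i$ is a convex combination of at most $b$ independent copies of $Y$. Its weights $p_{ij}$ lie in $(0,1)$ and are independent of those copies.

Let $m=\mathbb Ee^{\lambda Y}-1$, which is finite because $\mu$ has bounded support. Balance gives $\Pr[Y>y]\le C\sum_i\Pr[Z_i>y-1]$ for $y\ge1$. Therefore

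$$m=\int_0^\infty\lambda e^{\lambda y}\Pr[Y>y]\,dy\le\delta e^\lambda+Ce^\lambda\sum_i\big(\mathbb Ee^{\lambda Z_i}-1\big).$$

Put $u=m/\delta$. We may assume $u\ge1$. For $0<p<1$, subadditivity of $x^p$ and Hölder's inequality give

$$\mathbb Ee^{\lambda pY}-1\le\mathbb E(e^{\lambda Y}-1)^p\le m^p\delta^{1-p}=\delta u^p.$$

Conditionally on the weights, it follows that

$$\mathbb Ee^{\lambda Z_i}-1\le\prod_j(1+\delta u^{p_{ij}})-1\le\delta\sum_ju^{p_{ij}}+2^b\delta^2u.$$

Choose $\delta\le1/4$ with $Ce^\lambda N2^b\delta\le1/2$. Substituting and dividing by $\delta u$ yields

$$\frac12\le\frac{e^\lambda}u+Ce^\lambda\sum_{i,j}\mathbb E\,u^{p_{ij}-1}.$$

The right side tends to $0$ as $u\to\infty$, by dominated convergence. So $u$, and hence $m$, is bounded independently of $(\mu,\gamma,t)$. ∎

### Proof of Lemma 4.2

Fix $\lambda$ and take $\delta$ from Lemma 4.1. Let $l_k$ and $l_k+D_k$ be the $\delta$-quantile and the $(1-\delta)$-quantile of $\mu_k$. If $D_k$ is bounded, Lemma 4.1 bounds $\mathbb Ee^{\lambda|X_k-l_k|}$, and Jensen's inequality lets us recenter at the mean. So suppose that $D_k\to\infty$ along a subsequence. Then $\gamma_k\to1$.

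**Step 1: a polynomial.** Put $\psi(y)=1-(1-y)^b$ and $f=\psi^A$. If slots are marked independently with probability $y$, then $f(y)$ is the probability that every action has a marked slot.

The derivative $f'=Ab\,\psi^{A-1}(1-y)^{b-1}$ is strictly log-concave on $(0,1)$, vanishes at both ends and has integral $1$. Thus $f(y)-y$ decreases, then increases, then decreases, and it vanishes at $0$ and $1$. Hence there is a unique interior fixed point $y_c$, with

$$f(y)<y\ \text{ on }(0,y_c),\qquad f(y)>y\ \text{ on }(y_c,1).\tag{5}$$

**Step 2: reduction to the deterministic game.** By Lemma 4.1, along a further subsequence $(X_k-l_k)/D_k$ converges in law to some $Z\in[0,1]$. Both $0$ and $1$ are atoms of mass at least $\delta$.

Let $\varphi^0$ be $\varphi$ with zero rewards. It commutes with increasing affine maps, and $|\varphi(\gamma_k\mathbf X_k)-\varphi^0(\mathbf X_k)|\le1$. Since the defects tend to $0$, we obtain $Z\overset d=\varphi^0(\mathbf Z)$.

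By (1), $\varphi^0(\mathbf Z)<1$ exactly when every action has a slot below $1$. So $\Pr[Z<1]$ is an interior fixed point of $f$ and equals $y_c$. Also, $\varphi^0(\mathbf Z)=0$ implies that every action has a zero slot. Thus $z=\Pr[Z=0]$ satisfies $z\le f(z)$ and $0<z\le y_c$. By (5), $z=y_c$.

Consequently $Z\in\{0,1\}$. Since $z=f(z)$, almost surely $\varphi^0(\mathbf Z)=0$ whenever every action has a zero slot. Choose one slot $j(a)$ for each action. The pattern with zeros exactly at these slots has positive probability and is independent of $\mathcal U$. Taking $\pi$ uniform in the definition of $\varphi^0$ shows that almost surely $\mathcal U$ contains the point with all $p_{a,j(a)}=1$. Hence $\varphi(x)=\max_a(r_a+\min_jx_{a,j})$, and

$$\mathcal T_\gamma\mu(t)=\Big(\int_0^1\psi\big(\mu((t-r)/\gamma)\big)\,dr\Big)^A.\tag{6}$$

**Step 3: two fronts.** Let $t_k^-$ and $t_k^+$ be the quantiles of $\mu_k$ at levels $y^-=y_c/2$ and $y^+=(1+y_c)/2$. By Helly's selection theorem, we may assume that $\mu_k(t_k^\pm+\cdot)$ converges to a non-decreasing function $G^\pm$ at its continuity points. We may also assume that $(1-\gamma_k)t_k^\pm\to g^\pm\in[0,1]$. Clearly $g^-\le g^+$.

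Step 2 gives $\mu_k(l_k+\theta D_k)\to y_c$ for every $\theta\in(0,1)$. So eventually $t_k^-\le l_k+D_k/3$ and $t_k^+\ge l_k+2D_k/3$. Comparing with the point $l_k+D_k/2$ gives $G^-\le y_c\le G^+$.

Passing to the limit in (6), at continuity points,

$$G^\pm(t)^{1/A}=\int_0^1\psi\big(G^\pm(t+g^\pm-r)\big)\,dr.$$

The right side is continuous. So $G^\pm$ is continuous, the identity holds everywhere, and $G^\pm(0)=y^\pm$.

A bounded non-decreasing function $\Psi$ satisfies $\int(\Psi(t+u)-\Psi(t))\,dt=u\,(\Psi(\infty)-\Psi(-\infty))$. With $\Psi=\psi\circ G^\pm$, this gives

$$\int_{\mathbb R}\Big(\psi(G^\pm)-(G^\pm)^{1/A}\Big)dt=\Big(\frac12-g^\pm\Big)\big(\Psi(\infty)-\Psi(-\infty)\big).$$

The integrand has the sign of $f(G^\pm)-G^\pm$. By (5), it is non-negative for $G^+$, non-positive for $G^-$, and non-zero at $t=0$ in both cases. Therefore $g^+<1/2<g^-$, contradicting $g^-\le g^+$. ∎

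### Proof of Lemma 4.3

**Speed and supports.** By (1), $\varphi(x)$ lies between the smallest and the largest of the $K$ numbers $r_a+x_{a,j}$. Taking exponential moments in the wave equation gives $e^{\lambda g}\le Ke^\lambda/\lambda$ and $e^{-\lambda g}\le K/\lambda$. With $\lambda=2K$, we get $0<g<1$.

If the support of $F$ had a largest point $x$, then that of $\mathcal TF$ would reach $x+1>x+g$. If the support of $G$ had a smallest point $x$, then that of $\mathcal TG$ would reach $x<x+g$. Both are impossible, so $F<1$ and $G>0$ everywhere. Also, $F$ is continuous because $\mathcal TF$ is.

For $c\in\mathbb R$, put $F_c=F(\cdot-c)$, $c^+=\max(c,0)$, $c^-=\min(c,0)$ and $I_c=[c^--L,\ c^++L]$.

**Step 1: for a suitable $L$ and all $c$, if $F_c\le G$ on $I_c$, then $F_c\le G$ everywhere.**

For each slot $i$, let $X_i=G^{-1}(\xi_i)$ and $Y_i=F^{-1}(\xi_i)+c$, with independent uniform $\xi_i$. Then

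$$D(t):=(F_c(t)-G(t))_+=\Pr[Y_i\le t<X_i].$$

Define $u_i(z)=\varphi(Y_1,\dots,Y_{i-1},z,X_{i+1},\dots,X_K)-g$. This function is non-decreasing, $1$-Lipschitz and independent of $(X_i,Y_i)$. Using the hypotheses and changing one slot at a time,

$$D(t)\le\Pr\big[\varphi(\mathbf Y)-g\le t<\varphi(\mathbf X)-g\big]\le\sum_i\Pr\big[u_i(Y_i)\le t<u_i(X_i)\big].$$

Let $w(t)=\exp((t-c^+)_+)$. The integral $\int Dw$ is finite because $F,G\in\mathcal E$. Suppose $D=0$ on $I_c$. Multiply the last display by $w(t)$, integrate over $t\notin I_c$, and substitute $t=u_i(z)$, using $0\le u_i'\le1$. This gives

$$\int Dw\le\int D(z)\,k(z)\,dz,\qquad k(z)=\sum_i\mathbb E\big[w(u_i(z))\,\mathbf 1\{u_i(z)\notin I_c\}\big].\tag{7}$$

Let $R=\max_i\max(|X_i|,|Y_i-c|)$, which does not depend on $c$, and let $y=(z-c^+)_+$. Apply (1), using for the lower bound an action that does not contain slot $i$. We get

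$$c^--R-1\le u_i(z)\le c^++R+1+\bar p_iy.$$

So $u_i(z)\notin I_c$ implies $y>L-1-R$, and

$$\frac{k(z)}{w(z)}\le\sum_i\mathbb E\Big[e^{1+R}\,e^{-(1-\bar p_i)(L-1-R)_+}\Big].$$

Since $\bar p_i<1$ and $\mathbb Ee^R<\infty$, the right side tends to $0$ as $L\to\infty$. It depends on neither $z$ nor $c$. Choose $L$ so that it is at most $1/2$. Then (7) forces $D=0$.

**Step 2: sliding.** For large $c$ we have $F(-c/2)\le G(-L)$ and $F(L)\le G(c/2)$. These inequalities give $F_c\le G$ on $[-L,c/2]$ and on $[c/2,c+L]$, hence everywhere by Step 1. So $\{c:F_c\le G\}$ is non-empty. It is also closed and bounded below. From now on let $c$ be its minimum, so that $X_i\le Y_i$.

Suppose $F_c(z)<G(z)$ for some $z$. Then $\Pr[X_i\le z,\ Y_i>z+\alpha]>0$ for some $\alpha>0$. Fix $t\in(z,z+1)$. With positive probability, this event holds in all slots and all rewards lie in $(t-z-\alpha,\ t-z)$. In that case $\varphi(\mathbf X)<t<\varphi(\mathbf Y)$. Since $\varphi(\mathbf X)\le\varphi(\mathbf Y)$ always,

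$$F_c(t-g)=\mathcal TF_c(t)<\mathcal TG(t)\le G(t-g).$$

Strict inequality thus spreads from $z$ to $(z-g,\ z+1-g)$. As $0<g<1$, it spreads to all of $\mathbb R$. By continuity and compactness, $F_{c'}\le G$ on $I_{c'}$ for some $c'<c$. Step 1 then contradicts the minimality of $c$. Hence $G=F_c$. ∎

### Proof of Theorem 4.4

**Parts 1 and 2.** Given two waves, apply Lemma 4.3 with $F$ a wave of smaller or equal speed and $G$ the other. They are translates, so there is at most one wave of mean zero.

Take a sequence as in part 2 and put $m_k=\mathbb EX_k$. By Lemma 4.2, every subsequence has a further subsequence along which $X_k-m_k$ converges in $W_1$ to a mean-zero law in $\mathcal E$, and $(1-\gamma_k)m_k$ converges. We have the identity

$$\varphi(\gamma x)-m=\varphi\big(\gamma(x-m\mathbf 1)\big)-(1-\gamma)m.\tag{8}$$

Since $\varphi$ is $1$-Lipschitz and the defects tend to $0$, the limit law is a wave with speed $\lim(1-\gamma_k)m_k$. Uniqueness gives convergence of the whole sequence.

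Such sequences exist. The map $\mathcal T_\beta$ is a $\beta$-contraction in $W_\infty$ on the laws on $[0,1/(1-\beta)]$. Its fixed point $\mu^\beta$ is $1$-balanced and has defect $0$. Letting $\beta\to1$ produces a wave.

**Part 3.** Let $G$ be the law of $\max(X,X')$. It is continuous and belongs to $\mathcal E$. Monotonicity gives $\varphi(\max(\mathbf X,\mathbf X'))\ge\max(\varphi(\mathbf X),\varphi(\mathbf X'))$, so $\mathcal TG(t+g)\le G(t)$. By Lemma 4.3, $G=F_c$, and clearly $c\ge0$.

A union bound gives $1-F(t-c)\le2(1-F(t))$. Hence $1-F(nc)\ge2^{-n}(1-F(0))$ for all $n$. As $F(0)<1$ and $F\in\mathcal E$, this forces $c=0$. So $\max(X,X')$, $X$ and $X'$ have the same mean, and $X=X'$ almost surely. ∎

### Proof of Theorem 4.5

Since $\varepsilon\in(0,1)$ is arbitrary, we may prove the parts separately and allow constant multiples of $\varepsilon$. Throughout, $\beta=1-1/H$ and $n=H^2$. Note that $\|\hat V-V_\beta\|_\infty\le He^{-H}$.

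**Parts (a), (b) and (c).** Suppose the claim is false for some $\varepsilon$. Then there are $H_k\to\infty$, arbitrarily large $S_k$, and $\gamma_k\ge\beta_k$ such that at least one of these parts fails with probability greater than $\varepsilon$.

Put $C=8/\varepsilon$. By Lemmas 3.3 and 3.4, we may take $S_k\ge k$ so large that the following hold together with probability at least $1-\varepsilon$:

- the histograms of $V_{\gamma_k}$ and $V_{\beta_k}$ are $C$-balanced, with defects at most $1/k$;
- their joint empirical law satisfies (2) with $\eta=1/k$.

For each $k$, fix an instance that has these properties and violates (a), (b) or (c).

Theorem 4.4(2) gives (b) and the first inequality in (a) for large $k$. Lemma 4.2 with $\lambda=4/\varepsilon$ gives $\exp(\lambda\|V_{\gamma_k}^\circ\|_\infty)\le MS_k$ for a constant $M$. So $\operatorname{sp}(V_{\gamma_k})\le\frac\varepsilon2\log(MS_k)$, and (a) holds for large $k$.

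Both marginals of the empirical law of $(V^\circ_{\gamma_k},V^\circ_{\beta_k})$ converge to $F$. By (2) and (8), every subsequential weak limit satisfies the hypothesis of Theorem 4.4(3), so it is supported on the diagonal. Lemma 4.2 provides uniform integrability. Hence $\operatorname{avg}|V^\circ_{\gamma_k}-V^\circ_{\beta_k}|\to0$, and (c) also holds for large $k$. This is a contradiction.

**Part (d).** Let $\mathcal G$ be the event that (b) and (c) hold with a small accuracy $\eta\in(0,1)$ in place of $\varepsilon$. Take $H\ge1/\eta$ and $S$ large enough that $\Pr[\mathcal G]\ge1-\eta$. On $\mathcal G$, the vector $e=|\gamma V_\gamma^\circ-\beta\hat V^\circ|$ satisfies $\operatorname{avg}(e)\le c\eta$, where $c=2+\int|x|\,dF$. Put $\alpha_s=\max_ie(J_{s,i})$.

Let $\Phi_s(\rho)$ and $\Phi_s'(\rho)$ be $\varphi_s(\beta\hat V(J_s))$ and $\varphi_s(\gamma V_\gamma(J_s))$ with $r_s$ replaced by $\rho\in\mathbb R^A$, keeping the successor values fixed. Both are convex, with slopes in $[0,1]$ along each axis. Up to an additive constant, they differ by at most $\alpha_s$. Moreover, $\hat\pi_s\in\partial\Phi_s(r_s)$ and $\pi_s\in\partial\Phi_s'(r_s)$.

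Bound these subgradients by difference quotients with step $\tau\le1$, and recall that $\|\pi_s-\hat\pi_s\|_1\le2$. This gives

$$\|\pi_s-\hat\pi_s\|_1\le Z_s+\frac{4A}\tau\min(\alpha_s,1),\tag{9}$$

where

$$Z_s=\frac1\tau\sum_a\big[\Phi_s(r_s+\tau\mathbf e_a)-2\Phi_s(r_s)+\Phi_s(r_s-\tau\mathbf e_a)\big]\in[0,A].$$

The probability that $s$ lies on a directed cycle of length at most $n$ is at most $nK^n/S$. If it does not, then $\hat V(J_s)$ does not depend on $r_s$. For a convex function with slopes in $[0,1]$, the second difference with step $\tau$ has integral at most $\tau^2$ over $\mathbb R$. Hence $\mathbb EZ_s\le A\tau+AnK^n/S$.

Let $N_u$ be the number of slots pointing to $u$, so that $\mathbb EN_u^2\le K^2+K$. On $\mathcal G$, the Cauchy–Schwarz inequality gives

$$\frac1S\sum_s\min(\alpha_s,1)\le\frac1S\sum_uN_u\min(e(u),1)\le\Big(\frac{c\eta}S\sum_uN_u^2\Big)^{1/2}.$$

Take $\tau=\eta^{1/4}$. The average of the right side of (9), multiplied by $\mathbf 1_{\mathcal G}$, then has expectation $O(\eta^{1/4})+o(1)$ as $S\to\infty$. The implied constant depends only on the local model. Markov's inequality proves (d) for small $\eta$.

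**Part (e).** The upper bound follows from (a). For the lower bound, call a state *bad* if $(1-\beta)\hat V(s)<g-\varepsilon$, and put $L=\lceil\log S\rceil$. We first show that, with probability at least $1-\varepsilon$,

$$\text{every walk with }T\text{ vertices makes at most }\varepsilon T+L\text{ visits to bad states.}\tag{10}$$

Choose $\theta\in(0,1)$ with $x:=2K\theta^\varepsilon\le\min(e^{-2},\varepsilon/4)$. On a tree of independent local models, the $(n-1)$-st value iterate $W$ has law $\mathcal T_\beta^{\,n-1}\delta_0$. This law is within $H\beta^{n-1}$ of $\mu^\beta$ in $W_\infty$. By Theorem 4.4(2), for large $H$,

$$\Pr\big[\beta(1-\beta)W<g-\varepsilon\big]\le\theta/(2b).\tag{11}$$

Fix a simple path or cycle on $\ell\le L$ specified states, using specified slots, and condition on its presence. At each of its states, select an action whose slots it does not use. This is possible because $A\ge2$. By (1), if the state is bad, then some successor under this action has an $(n-1)$-st iterate satisfying the inequality inside (11).

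Explore these actions to depth $n$, one state after another. Flag a state if such a successor is found, or if its exploration meets the path or any state already seen. In the latter case, stop that exploration. Only $O(\log S)$ states are ever seen, so a meeting has conditional probability $o(1)$. Until a meeting occurs, the exploration can be coupled with independent trees. For large $S$, each state is therefore flagged with conditional probability at most $\theta$. Every bad state is flagged, so at least $\varepsilon\ell$ of the states are bad with probability at most $2^\ell\theta^{\varepsilon\ell}$.

The expected number of simple paths on $L$ states is at most $SK^L$. The expected number of simple cycles of length $\ell$ is at most $K^\ell$. So, outside an event of probability

$$Sx^L+\sum_{\ell\ge1}x^\ell\le\frac1S+\frac\varepsilon2\le\varepsilon,$$

all simple paths on $L$ states and all simple cycles of length at most $L$ have a fraction less than $\varepsilon$ of bad states. The same holds for longer simple cycles, by averaging over their windows of $L$ states. Every walk splits into simple cycles and one simple path. This proves (10).

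Value iteration from zero is non-decreasing. Hence $\hat V\le r^{\hat\pi}+\beta P^{\hat\pi}\hat V$ for every $P\in\mathcal P$. Equivalently,

$$r^{\hat\pi}\ge(I-\gamma P^{\hat\pi})\hat V+(\gamma-\beta)P^{\hat\pi}\hat V.$$

Applying the non-negative matrix $(I-\gamma P^{\hat\pi})^{-1}$ gives

$$(1-\gamma)V_\gamma^{\hat\pi,P}(s_0)\ge\mathbb E\sum_{t\ge0}\omega_t\,(1-\beta)\hat V(s_t),$$

where $\omega_0=(1-\gamma)H$ and $\omega_t=\omega_0(\gamma-\beta)\gamma^{t-1}$ for $t\ge1$. These weights are non-increasing and sum to $1$. By (10) and summation by parts, bad states receive total weight at most $\varepsilon+L\omega_0$ along every trajectory.

Since $\hat V\ge0$ and $g<1$, the right side is at least $g-2\varepsilon-L\omega_0$. Finally, $L\omega_0\le HL/\log^2S\to0$. Minimizing over $P$ completes the proof. ∎

### Proof of Corollary 4.6

Fix $\varepsilon$ and a large $S$. By Theorem 4.5(e), for every $\gamma$ close enough to $1$,

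$$\Pr\Big[\max_s|(1-\gamma)V_\gamma(s)-g|>\varepsilon\Big]\le\varepsilon.$$

The maximum converges almost surely as $\gamma\to1$. By Fatou's lemma, its limit satisfies the same bound. ∎

### Proof of Proposition 5.1

Let $b=1$. The largest mean-payoff value over all states is the largest mean reward of a simple cycle. Put $\eta=1/(3eA)$.

The expected number of simple cycles of length $\ell$ with mean reward above $1-\eta$ is at most $A^\ell(\eta\ell)^\ell/\ell!\le3^{-\ell}$. So the largest value is at most $1-\eta$ with probability at least $1/2$.

On the other hand, a self-loop with reward above $1-\eta/2$ exists with probability tending to $1-e^{-A\eta/2}>0$. Hence the largest value cannot converge in probability to a constant.

If $A=1$ and $\mathcal U=\Delta_b$, apply the same argument to the smallest value, with $1-r$ in place of $r$ and $b$ in place of $A$. ∎
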